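\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\p{\mathbf{p}}
\def\K{\mathcal{K}}
\def\one{\mathbb{I}}
\newcommand{\circled}[1]{\textcircled{\scriptsize #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An Integral Test for Adaptive Regret in Adversarial Bandits\\ with Unbounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For adversarial bandits with non-negative losses of unknown size, Chen and Zhang obtained regret $\widetilde O(\sqrt{n\sum_t\|\ell_t\|_\infty^2})$. Their bounds for signed losses carry extra terms. We determine how far the first guarantee extends. For every set of loss vectors that is closed under scaling, we find the smallest multiple of $\sqrt{\sum_t\|\ell_t\|_\infty^2}$ that an algorithm can guarantee, up to a factor independent of the horizon $T$. The answer is an explicit functional of a modulus $\omega(\epsilon)$, which measures how negative one loss can be while another is within $\epsilon$ of zero. The multiple stays bounded if and only if $\int_0^1\omega(\epsilon)^4\epsilon^{-3}\,d\epsilon<\infty$. Some classes of purely negative losses pass this test, while convex classes with three arms realize the rate $(\log T)^{1/4}$ and every power of $T$ up to $T^{1/6}$.
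\end{abstract}

\section{Introduction}
In the adversarial multi-armed bandit problem, a player repeatedly picks one of $n$ arms and sees only the loss of that arm \cite{ACFS02}. When no bound on the losses is known, a natural benchmark for the regret is
\[
A=\Big(\sum\nolimits_{t=1}^T\|\ell_t\|_\infty^2\Big)^{1/2}.
\]
With full information, regret $O(\sqrt{\log n}\,A)$ is attainable for all real losses \cite{REGK14}. With bandit feedback, Chen and Zhang \cite{CZ23} attain $\widetilde O(\sqrt n\,A)$ for non-negative losses. For signed losses they add forced exploration and pay further terms, such as $\ell_\infty^-\sqrt{nT}$, where $\ell_\infty^-$ is the size of the most negative loss. They read this as an asymmetry between the two signs.

Many loss classes lie between these two cases. A cost may be slightly negative. The sales of several stores may have an arbitrary scale, yet stay within a fixed ratio of each other in every week. A class that gives no information about scale is a \emph{cone}: a non-empty set $\K\subseteq\R^n$ closed under multiplication by non-negative numbers. Its \emph{price} $\Pi_T(\K)$ is the infimum of all $C\ge0$ such that some algorithm has regret at most $CA$ on every sequence of $T$ losses from $\K$. This leads to the question:
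\begin{center}
On \textbf{which} cones does the guarantee for non-negative losses survive,\\ and what is the \textbf{optimal} price on the others?
\end{center}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||l|c|c||}
\hline
\textbf{Loss class} & \textbf{Modulus $\omega(\epsilon)$} & \textbf{Order of $\Pi_T$}\\
\hline\hline
Non-negative losses & $0$ & $\sqrt n$\\
Any two losses have non-negative sum & $\epsilon$ & $\sqrt n$\\
Power cone $\mathcal P_\beta$, $\beta>1/2$ & $\epsilon^\beta$ & $\sqrt n$\\
Power cone $\mathcal P_{1/2}$ & $\sqrt\epsilon$ & $\sqrt n\,\log^{1/4}(eT/n)$\\
Power cone $\mathcal P_\beta$, $\beta<1/2$ & $\epsilon^\beta$ & $\sqrt n\,(T/n)^{(1-2\beta)/(6-4\beta)}$\\
Slightly negative losses $\mathcal N_\eta$ & $\eta$ & $\sqrt n+\eta^{2/3}n^{1/3}T^{1/6}$\\
Gains within a ratio $L$, $\mathcal G_L$ & $\min(1,L\epsilon)$ & $\min(\sqrt{nL},\,n^{1/3}T^{1/6})$\\
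All real losses & $1$ & $n^{1/3}T^{1/6}$\\
\hline
\end{tabular}
\caption{Matching upper and lower bounds for $T\ge n\ge3$. The constants are absolute, except for a dependence on $\beta$. The upper bound in the first row is in \cite{CZ23}, up to a logarithm.}
\label{tab}
\end{table}

We answer it for all cones, convex or not. Table~\ref{tab} lists some cases. The contributions are the following.
\begin{enumerate}
\item We prove that the price of every non-trivial cone is at least of order
\begin{equation}\label{eq:Gamma}
\Gamma_T(\K)=\inf_{0<\delta\le1}\Big\{\delta\sqrt T+\sqrt n\Big(1+\int_\delta^1\frac{\omega(\epsilon)^4}{\epsilon^3}\,d\epsilon\Big)^{1/4}\Big\},
\end{equation}
where $\omega$ is the modulus defined in \eqref{eq:omega}. The construction hides rare gains behind harmless decoys, at many scales within one game.
\item We give an algorithm with regret $O(\Gamma_T(\K)A)$ on every cone. No logarithmic factor separates the two bounds, so they yield an exact criterion for a bounded price.
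\item We evaluate the formula on several classes. Non-trivial polyhedral cones have price $\Theta(1)$ or $\Theta(T^{1/6})$, and the cone of $2\times2$ positive semidefinite matrices has price $\Theta(\log^{1/4}T)$. Regret $O(\sqrt nA)$ tolerates negative losses of relative size $O((n/T)^{1/4})$, and no more.
\end{enumerate}

\section{Problem Setup and Related Works}
We write $[n]=\{1,\dots,n\}$ and $x^-=\max(-x,0)$. The probability simplex is $\Delta_n$, the all-ones vector is $\mathbf 1_n$, and the $k$th unit vector is $\mathbf e_k$.

\paragraph{Bandits on a cone:} The player knows $\K$ and $T$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\K$. In round $t$ the player draws an arm $k_t\sim\p_t$ and observes $\ell_{t,k_t}$. The regret is
\[
\mathcal R_T=\E\Big[\sum\nolimits_{t=1}^T\ell_{t,k_t}\Big]-\min_{k\in[n]}\sum\nolimits_{t=1}^T\ell_{t,k}.
\]
We assume that no two arms have equal losses on all of $\K$, since deleting a duplicate does not change the game.

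Call an arm \emph{essential} if it is the unique smallest entry of some vector in the convex hull of $\K$, and let $I$ be the set of essential arms. Some best arm in hindsight is always essential. Indeed, the convex hull lies in none of the hyperplanes $\{\ell_j=\ell_k\}$, so it contains a vector with distinct entries. Adding a small multiple of that vector to $\sum_t\ell_t$ breaks all ties. In particular, the price is zero if $|I|=1$. We call $\K$ \emph{non-trivial} if $|I|\ge2$.

\paragraph{The modulus:} For $\epsilon\in[0,1]$, define
\begin{equation}\label{eq:omega}
\omega(\epsilon)=\sup\Big\{\max_{k\in I}\ell_k^-\ :\ \ell\in\K,\ \|\ell\|_\infty\le1,\ \min_{k\in I}|\ell_k|\le\epsilon\Big\}.
\end{equation}
This is the largest gain that the player can miss in a round where it observes a number of size at most $\epsilon$. The function $\omega$ is non-decreasing and at most $1$. Since $\K$ is a cone, $\omega(\epsilon)/\epsilon$ is non-increasing. For integers $i,m\ge0$, set
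\[
\omega_i=\omega(2^{-i}),\qquad w_i=2^i\omega_i^2,\qquad W_m=\Big(1+\sum\nolimits_{i=0}^mw_i^2\Big)^{1/2}.
\]
For $i\ge1$ and $\epsilon\in[2^{-i},2^{1-i}]$ we have $\omega_i\le\omega(\epsilon)\le2^i\epsilon\,\omega_i$. Integrating, and using $w_0\le1$, gives
\begin{equation}\label{eq:dyadic}
\tfrac38W_m^2\ \le\ 1+\int_{2^{-m}}^1\frac{\omega(\epsilon)^4}{\epsilon^3}\,d\epsilon\ \le\ \tfrac32W_m^2 .
\end{equation}
Three families serve as running examples. For $\beta,\eta\in[0,1]$ and $L\ge2$, with $0^0=1$, let
\begin{align*}
\mathcal P_\beta&=\{\ell\in\R^n:\ \max\nolimits_k\ell_k^-\le(\min\nolimits_k|\ell_k|)^\beta\,\|\ell\|_\infty^{1-\beta}\},\\
\mathcal N_\eta&=\{\ell\in\R^n:\ \max\nolimits_k\ell_k^-\le\eta\|\ell\|_\infty\},\\
\mathcal G_L&=\{\ell\in(-\infty,0]^n:\ \|\ell\|_\infty\le L\min\nolimits_k|\ell_k|\}.
\end{align*}
All their arms are essential, and for $n\ge3$ their moduli are as in Table~\ref{tab}. The two settings of \cite{CZ23} are $\mathcal N_0=\R_+^n$ and $\mathcal N_1=\R^n$.

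\subsection{Related Works}
\paragraph{Scale-free algorithms:} For full information, see \cite{REGK14,OP18}. For bandits with real losses, Hadiji and Stoltz \cite{HS20} prove regret $O(\ell_\infty\sqrt{nT\log n})$ for large $T$, where $\ell_\infty=\max_t\|\ell_t\|_\infty$. Chen and Zhang later removed the logarithm \cite{CZ24}. Data-dependent bounds appear in \cite{PA22,CZ23}. For signed losses, all these bounds have a term that grows with $T$ even when only one loss vector is non-zero, or a term that is superlinear in the scale. They therefore do not give a bounded price.

\paragraph{Lower bounds:} For $n\ge2$ and losses in $[0,1]$, every algorithm has regret at least $\frac1{20}\min(\sqrt{nT},T)$ on some sequence \cite[Theorem 5.1]{ACFS02}. Gerchinovitz and Lattimore \cite{GL16} rule out adaptation to the range of the losses within a round. Closest to our work is the trade-off of \cite{HS20} for stochastic bandits, where an unknown upper end of the reward range forces exploration. Genalti and Metelli \cite{GM26} extend it to an unknown moment bound. Their balanced rate for an unknown second moment is $n^{1/3}T^{2/3}$, the stochastic counterpart of the last row of Table~\ref{tab}. These arguments change one arm and leave the others untouched, which a general cone does not allow.

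\paragraph{Classification theorems:} Finite partial monitoring games have four possible minimax rates \cite{BFPRS14}. With infinitely many outcomes a continuum of exponents occurs, and an information ratio determines the rate up to subpolynomial factors \cite{L22}. Those results concern bounded losses. For bounded losses every bandit class has regret $O(\sqrt{nT})$, so the distinctions studied here do not arise. We are not aware of an earlier classification of scale-free loss classes.

\section{Lower Bound, Algorithm and Analysis}
\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
For every non-trivial cone $\K$ there is $c_\K>0$ such that
\[
\Pi_T(\K)\ge c_\K\,\Gamma_T(\K)\qquad\text{for all }T\ge1.
\]
For the cones $\mathcal P_\beta$, $\mathcal N_\eta$ and $\mathcal G_L$ with $T\ge n\ge3$, this holds with an absolute constant.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:lower}}
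The adversary makes one arm $o$ best. A few random rounds carry either a \emph{decoy}, which is harmless, or a \emph{spike}, which gives another arm a large gain. The two look identical from arm $o$.

Formally, let $\kappa\ge1$, let $P$ be a positive integer, and let $\mathcal S$ be a set of non-negative integers. We say that $\K$ has a \emph{$(\kappa,P)$-disguise on $\mathcal S$} if some arm $o$ satisfies the following.
\begin{itemize}
\item[(D1)] There is a finitely supported random vector $\zeta\in\K$ with $\|\zeta\|_\infty\le1$ and $\E[\zeta_k-\zeta_o]\ge1/\kappa$ for all $k\ne o$.
\item[(D2)] For each $i\in\mathcal S$ there are a decoy $z^i\in\K$ with $\|z^i\|_\infty\le\kappa2^{-i}$ and spikes $v^{i,1},\dots,v^{i,P}\in\K$. Each spike has norm at most $1$ and smallest entry at most $-\omega_i/2$. The sets $\{k:v^{i,l}_k\ne z^i_k\}$, $l\in[P]$, are pairwise disjoint and do not contain $o$.
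\end{itemize}

\begin{lemma}\label{lem:lower}
Suppose that $\K$ has a $(\kappa,P)$-disguise on $\mathcal S$, and that some algorithm has $\mathcal R_T\le CA$ on $\K^T$, where $C\ge1$. If $2^{-m}\sqrt T\ge128\kappa^2C$, then
\[
U:=\Big(\sum\nolimits_{i\in\mathcal S,\,i\le m}w_i^2\Big)^{1/2}\le2^{25}\kappa^4\max(1,C^2/P).
\]
\end{lemma}

The proof assigns a phase to each scale $i$. The decoys of that phase have total norm about $\sqrt T\,w_i/U$. Norms add in squares, so the game without spikes has $A\approx\sqrt T$, and the player can afford only $O(C\sqrt T)$ pulls away from $o$. To rule out spikes in phase $i$, however, it needs about $P\sqrt T\,w_i^2/(CU)$ such pulls. Pulls add linearly, which forces $C^2\gtrsim PU$. This difference between the two kinds of addition produces the fourth power in \eqref{eq:Gamma}. Appendix~\ref{app:lower} proves the lemma and constructs disguises for every cone.

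\subsection{A matching algorithm}
The algorithm plays only essential arms. In this subsection and in Appendix~\ref{app:upper}, we therefore let $[n]$ index the essential arms, which can only decrease $n$. The number $a_t=\|\ell_t\|_\infty$ still denotes the norm of the full loss vector.

We use Follow-the-Regularized-Leader (FTRL) with clipped losses. Fix an integer $m\ge0$, and put $\delta=2^{-m}$ and $W=W_m$. With $\phi(z)=\min(\sqrt z,1/\sqrt z)$, define
\[
r_i=\frac{\omega_i^2}{W},\qquad\theta_i=\frac{w_i^2}{W^2},\qquad\theta(r)=\sqrt r+\sum_{i=0}^m\theta_i\,\phi(r/r_i).
\]
Sums over $i$ are omitted if $\omega\equiv0$. Otherwise all $r_i$ are positive. Note that $\sum_i\theta_i\le1$.

The algorithm keeps a scale $S_t$. For each arm $k$ it also keeps a list $\mathcal B_{t,k}$ of \emph{bumps} $(h,q)$, with height $h$ and location $q$. Together they determine the clipping profile
\[
\tau_{t,k}(p)=\frac{S_t}{n}\theta(np)+\sum_{(h,q)\in\mathcal B_{t,k}}h\,\phi(p/q).
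\]
Let $\chi(z)=\int_z^\infty(v-z)\phi(v)v^{-2}\,dv$, so that $0\le\chi\le4$. The regularizer is
\begin{equation}\label{eq:Psi}
\Psi_t(\p)=132\sum_{k=1}^n\Big[\frac{S_t}{n}\Big(4-4\sqrt{np_k}+\sum_{i=0}^m\theta_i\,\chi(np_k/r_i)\Big)+\sum_{(h,q)\in\mathcal B_{t,k}}h\,\chi(p_k/q)\Big].
\end{equation}
Its second derivative in $p_k$ is $132\,\tau_{t,k}(p_k)/p_k^2$. It thus acts locally as a log-barrier whose weight is proportional to the clipping threshold, but its range is bounded.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\texttt{Cone-FTRL}}\label{alg}
\KwInput{integer $m\ge0$ and modulus $\omega$; start with $S_1=0$ and empty bump lists}
\For{$t=1,\dots,T$}{
Let $\p_t$ minimize $\sum_{s<t}\langle y_s,\p\rangle+\Psi_t(\p)$ over $\{\p\in\Delta_n:\min_kp_k\ge\delta/n\}$ (uniform if $S_t=0$).\;
Draw $k_t\sim\p_t$, observe $\ell_{t,k_t}$, and set $X_t=|\ell_{t,k_t}|$.\;
For every $k$, set $c_{t,k}=\tau_{t,k}(p_{t,k})$ and $G_{t,k}=S_t\theta(np_{t,k})/(np_{t,k})$.\;
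For every $k$, set the bonus $b_{t,k}=\min\{G_{t,k},\,WX_t^2/(S_tp_{t,k})\}$ (zero if $S_t=0$).\;
For every $k$, set $y_{t,k}=\one(k=k_t)\max(\ell_{t,k},-c_{t,k})/p_{t,k}-21\,b_{t,k}$.\;
Set $S_{t+1}^2=S_t^2+nX_t^2\big(W+(np_{t,k_t})^{-1/2}\big)$.\;
\If{$k=k_t$ is \emph{clipped}, meaning that $\ell_{t,k}<-c_{t,k}$,}{
If $p_{t,k}>1/n$, add the bump $(3X_t,\,p_{t,k})$ to arm $k$.\;
Otherwise, take $u\in2^{\mathbb Z}$ with $u\le X_t/p_{t,k}<2u$. If $N_{t,k}(u)\ge3+Q_{t,k}(u)$, raise the \emph{alarm} $(k,u)$ and add the bump $(2u/n,\,1/n)$ to arm $k$.\;
}
}
\end{algorithm}

Algorithm~\ref{alg} uses a counter and an allowance for each arm $k$ and each $u\in2^{\mathbb Z}$:
\begin{align*}
N_{t,k}(u)&=\#\{s\le t:\ k_s=k\text{ is clipped},\ p_{s,k}\le1/n,\ u\le X_s/p_{s,k}<2u\},\\
Q_{t,k}(u)&=u^{-4/3}\sum\nolimits_{s\le t}\one(G_{s,k}<2u)\,b_{s,k}\,G_{s,k}^{1/3}.
\end{align*}
The design mirrors the lower bound. Any observation may be the visible part of a spike, so every arm receives a bonus. The allowance measures how many clips these bonuses have paid for. Clips beyond the allowance are evidence that $A$ is large, and the algorithm responds by raising the threshold of that arm.

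\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for every cone $\K$, every $m\ge0$ and all $\ell_1,\dots,\ell_T\in\K$, Algorithm~\ref{alg} satisfies
\[
\mathcal R_T\le\big(2^{1-m}\sqrt T+c\sqrt{nW_m}\big)A .
\]
Consequently $\Pi_T(\K)=O(\Gamma_T(\K))$, with an absolute constant.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:upper}}
Let $B=\sqrt{nW}A$, and assume $A>0$. Let $k^\star$ be a best arm, $\p^\dagger=(1-\delta)\mathbf e_{k^\star}+\delta\mathbf 1_n/n$, and $\ell'_{t,k}=\max(\ell_{t,k},-c_{t,k})$. Replacing $\mathbf e_{k^\star}$ by $\p^\dagger$ costs at most $2\delta\sum_ta_t\le2\delta\sqrt TA$. Moreover $\ell'_t\ge\ell_t$, and $y_t+21b_t$ has conditional mean $\ell_t'$. Hence
\begin{equation}\label{eq:decomp}
\mathcal R_T\le2\delta\sqrt TA+\underbrace{\E\sum_t\langle y_t,\p_t-\p^\dagger\rangle}_{\text{\circled1}}+\underbrace{21\,\E\sum_t\langle b_t,\p_t\rangle}_{\text{\circled2}}+\underbrace{\E\sum_t\langle\ell'_t-\ell_t-21b_t,\p^\dagger\rangle}_{\text{\circled3}} .
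\end{equation}

\textbf{Bounding \circled1 and \circled2}: These are the FTRL regret and the cost of the bonuses. They are controlled by $B$ and by the total height $H$ of the bumps added at alarms.
\begin{lemma}\label{lem:ftrl}
The sum of \circled1 and \circled2 is at most an absolute constant times $B+\E[H]$.
\end{lemma}
The main step is to show that alarms far above $B$ are rare.
\begin{lemma}\label{lem:alarm}
Each alarm $(k,u)$ is raised at most once, and with probability at most $(5e)^3(B/u)^{3/2}$. Moreover, $N_{T,k}(u)\le4+Q_{T,k}(u)$ always holds.
\end{lemma}

\textbf{Bounding \circled3}: The bonuses of an arm pay for all but $O(B)$ of its clipping error.
\begin{lemma}\label{lem:clip}
For every arm $k$, $\ \E\sum_t(\ell'_{t,k}-\ell_{t,k})\le53B+21\,\E\sum_tb_{t,k}$.
\end{lemma}
Appendix~\ref{app:upper} proves the three lemmas and combines them.

\section{Examples}
We now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}, beginning with the criterion in the title.

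\begin{corollary}
A cone satisfies $\sup_T\Pi_T(\K)<\infty$ if and only if $\int_0^1\omega(\epsilon)^4\epsilon^{-3}\,d\epsilon<\infty$.
\end{corollary}
If the integral converges, take $\delta=T^{-1/2}$ in \eqref{eq:Gamma}. Conversely, if $\Gamma_T$ is bounded, then near-optimal choices of $\delta$ tend to zero while the integral from $\delta$ to $1$ stays bounded. A trivial cone has price zero and $\omega(\epsilon)\le\epsilon$, so the statement holds there too.

\paragraph{Applications to the three families}
Let $T\ge n\ge3$, and let $f(\delta)$ be the fourth root in \eqref{eq:Gamma}, so that $\Gamma_T=\sqrt n\,\inf_\delta\{\delta\sqrt{T/n}+f(\delta)\}$.
\begin{itemize}
\item For $\mathcal P_\beta$, the order of $f(\delta)$ is $1$ if $\beta>1/2$, is $\log^{1/4}(e/\delta)$ if $\beta=1/2$, and is $\delta^{\beta-1/2}$ if $\beta<1/2$.
\item For $\mathcal N_\eta$, it is $1+\eta/\sqrt\delta$.
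\item For $\mathcal G_L$, it is $\min(\sqrt L,1/\sqrt\delta)$.
\end{itemize}
Optimizing $\delta$ gives the rates in Table~\ref{tab}. Thus the purely negative class $\mathcal G_2$ is as easy as $\R_+^n$. In contrast, any fixed $\eta>0$ makes $\mathcal N_\eta$ as hard as $\R^n$, up to a constant.

\paragraph{Applications to polyhedral cones}
Let $\K$ be a non-trivial finite union of polyhedral cones. Then $\omega$ is a maximum of finitely many values of feasible, bounded linear programs with parameter $\epsilon$, so it is continuous and piecewise linear. If $\omega(0)=0$, then $\omega(\epsilon)=O(\epsilon)$ and the price is $\Theta(1)$. If $\omega(0)>0$, the price is $\Theta(T^{1/6})$. The second case occurs exactly when some $\ell\in\K$ is zero on one essential arm and negative on another.

\paragraph{The largest symmetric convex extension of $\R^n_+$}
Let $\K\supseteq\R_+^n$ be convex and invariant under permutations of the $n\ge2$ arms. Suppose that every $\ell\in\K$ has $\ell_j+\ell_k\ge0$ for all $j\ne k$. Then a negative entry has the smallest absolute value, so $\omega(\epsilon)\le\epsilon$ and the price is $O(\sqrt n)$. Otherwise, take $\ell\in\K$ with $\ell_j+\ell_k<0$. Average it with the vector obtained by swapping these entries, and add a multiple of $\mathbf e_j$ to make entry $j$ zero. This shows $\omega(0)>0$, so the price is $\Theta(T^{1/6})$.

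\paragraph{Applications to curved convex cones}
For $0<\beta\le1/2$, the convex cone $\{\ell\in\R^3:\ell_1,\ell_3\ge0,\ |\ell_2|\le\ell_1^\beta\ell_3^{1-\beta}\}$ has three essential arms and modulus $\epsilon^\beta$. As $\beta$ ranges over $(0,1/2)$, its price realizes every exponent in $(0,1/6)$. At $\beta=1/2$, the three losses are the entries of a positive semidefinite $2\times2$ matrix, and the price is $\Theta(\log^{1/4}T)$.

\section{Conclusion}
The reach of the adaptive guarantee of \cite{CZ23} is decided by how large a gain can hide behind a small observation. One modulus determines the optimal dependence on $T$ for every cone, and also the dependence on $n$ for the classes in Table~\ref{tab}. We have not determined the dependence on $n$ for general cones, and our algorithm needs to know the modulus and the essential arms. Adapting to an unknown cone and handling adaptive adversaries remain open.

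\appendix
\section{Additional Discussion of Closely Related Works}
\paragraph{The lower bound.} Hiding rare large gains on a seldom played arm is the argument of \cite{HS20}, also used in \cite{GM26}. Masking a signal by other variation in the losses appears in \cite{GL16} and, for linear bandits, in \cite{M26}. What we add is a way to satisfy the constraints of an arbitrary cone with decoys, and to share one norm budget among many scales. The sharing is needed for a sharp result: if $\omega(\epsilon)=\sqrt\epsilon$, then every $w_i$ equals $1$, and Lemma~\ref{lem:lower} applied to a single scale gives no growth in $T$.

\paragraph{The algorithm.} Tuning a barrier by the squares of the observed losses comes from \cite{CZ23}. Clipping at a running threshold appears in \cite{C19,CZ23,CZ24}. The square-root part of \eqref{eq:Psi} is the Tsallis regularizer behind \cite{AB09}, and sums of regularizers were used in \cite{BCL18}. A bonus proportional to $1/p_{t,k}$ goes back to Exp3.P \cite{ACFS02}. The new components are the profile $\theta$ derived from the cone and the alarm that compares clips with bonuses.

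\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Main proof}
Since $\mathcal R_T\le2\sqrt TA$, the price is finite. Put $C=2\max(1,\Pi_T(\K))$, so that some algorithm guarantees $\mathcal R_T\le CA$.

\paragraph{Disguises for a general cone.} For every $i$ with $\omega_i>0$, choose $v^i\in\K$ and $o_i\in I$ with
\[
\|v^i\|_\infty\le1,\qquad|v^i_{o_i}|\le2^{-i},\qquad\min\nolimits_kv^i_k\le-\omega_i/2.
\]
Split these indices into at most $3n$ classes according to $o_i$ and the sign of $v^i_{o_i}$. Fix a class, with arm $o$. If its sign is zero, take $z^i=0$. Otherwise, rescale one of its vectors to obtain $\bar z\in\K$ with $|\bar z_o|=1$, and take $z^i=|v^i_o|\,\bar z$. In both cases $z^i_o=v^i_o$, so (D2) holds with $P=1$ once $\kappa$ is large enough.

Since $o$ is essential, it is the unique smallest entry of a finite convex combination of vectors in $\K$. Scaling these vectors down gives (D1). Hence there is one $\kappa$, depending only on $\K$, such that $\K$ has a $(\kappa,1)$-disguise on every class.

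\paragraph{Applying Lemma~\ref{lem:lower}.} If $\sqrt T<128\kappa^2C$, then $\delta=1$ gives $\Gamma_T\le128\kappa^2C+\sqrt n$. Otherwise, let $m$ be the largest integer with $2^{-m}\sqrt T\ge128\kappa^2C$. By \eqref{eq:dyadic},
\begin{equation}\label{eq:finish}
\Gamma_T\le256\kappa^2C+2\sqrt{nW_m}.
\end{equation}
Lemma~\ref{lem:lower}, applied to each class, gives $W_m^2\le1+3n(2^{25}\kappa^4C^2)^2$. In both cases $\Gamma_T=O_\K(C)$.

It remains to bound $\Pi_T$ below by a positive constant. For each arm $k$ there is an essential arm $j\ne k$, and hence a vector $\ell^{(k)}\in\K$ of norm one with $\ell^{(k)}_k>\ell^{(k)}_j$. Any algorithm plays some arm $k$ with probability at least $1/n$ in the first round. On the sequence $\ell^{(k)},0,\dots,0$ we have $A=1$ and regret at least $(\ell^{(k)}_k-\ell^{(k)}_j)/n$. This proves the first claim.

\paragraph{The three families.} Take $o=1$. For $\mathcal P_\beta$ and $\mathcal N_\eta$, let $\zeta=(0,1,\dots,1)$ and $z^i=2^{-i}\mathbf 1_n$. Choose $\lfloor(n-1)/2\rfloor$ disjoint pairs of arms other than $o$. Each spike replaces the entries of $z^i$ on one pair by $(-\omega_i,1)$. For $\mathcal G_L$, let $\zeta=-(1,\frac12,\dots,\frac12)$ and $z^i=-2^{-i}\mathbf 1_n$. Each spike replaces one entry other than the first by $-\omega_i$.

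In each case this is a $(2,P)$-disguise on all scales, with $P\ge n/4$. Repeating the previous step with a single class gives either $\Gamma_T\le512C+\sqrt n$, or \eqref{eq:finish} with $W_m=O(1+C^2/n)$. So $\Gamma_T=O(C+\sqrt n)$, with an absolute constant. Finally, each cone contains $[0,1]^n$ or its translate $[-2,-1]^n$. The bound of \cite{ACFS02} therefore gives $\Pi_T\ge\sqrt n/40$ for $T\ge n$. Hence $\Gamma_T=O(\Pi_T)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:lower}}
Assume $U>2^{25}\kappa^4$. We show that $U\le2^{25}\kappa^4C^2/P$. For a random loss sequence independent of the player's randomness, averaging the guarantee gives
\begin{equation}\label{eq:avg}
\E\sum\nolimits_t(\ell_{t,k_t}-\ell_{t,j})\le C\sqrt{\E[A^2]}\qquad\text{for every arm }j.
\end{equation}

\paragraph{Step 1: selecting scales.} Among the indices $i\in\mathcal S$ with $i\le m$, keep those with
\begin{equation}\label{eq:keep}
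2^iw_i\ge U\qquad\text{and}\qquad w_i^2\ge2^{12-m}U.
\end{equation}
Indices failing the first condition have $w_i\le\min(2^i,2^{-i}U)$, so they contribute at most $3U$ to $\sum w_i^2$. Those failing the second contribute at most $(m+1)2^{12-m}U\le2^{12}U$. The kept indices thus contribute at least $3U^2/4$.

For a kept index, put $A_i=2^iw_i\sqrt T/U$, so that $\sqrt T\le A_i\le2^m\sqrt T$. Let $T_i$ be the power of two in $[32\kappa^2CA_i,\,64\kappa^2CA_i)$. Among indices with equal $T_i$, retain only the smallest, say $i_0$. The others have $w_i\le2^{1+i_0-i}w_{i_0}$, so the whole group contributes at most $3w_{i_0}^2$. The set $\mathcal S'$ of retained indices therefore satisfies
\[
\sum_{i\in\mathcal S'}w_i^2\ge\frac{U^2}4,\qquad\sum_{i\in\mathcal S'}T_i\le2\max_{i\in\mathcal S'}T_i\le128\kappa^2C\,2^m\sqrt T\le T.
\]
For $i\in\mathcal S'$, define $\pi_i=2^{12}T_i/(A_i\omega_i)^2$ and $M_i=64/(\pi_i\omega_i)$. Then
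\begin{equation}\label{eq:params}
\pi_iM_i\omega_i=64,\qquad T_i\pi_iM_i^2=A_i^2,\qquad\pi_i\le\frac{2^{18}\kappa^2CU}{\sqrt T\,w_i^2}\le\frac12 .
\end{equation}
The last inequality uses \eqref{eq:keep} and the hypothesis on $m$. Also $2^i\omega_i=\sqrt{2^iw_i}\ge\sqrt U\ge2^{12}\kappa^2$, which implies
\begin{equation}\label{eq:small}
\|z^i\|_\infty\le\omega_i/4,\qquad\pi_iM_i\|z^i\|_\infty\le1/(8\kappa).
\end{equation}

\paragraph{Step 2: the base game.} There is one phase of length $T_i$ for each $i\in\mathcal S'$, in increasing order of length. All later losses are zero. Each round of phase $i$ is independently \emph{marked} with probability $\pi_i$. A marked round has loss $M_iz^i$, and an unmarked round has an independent copy of $\zeta$. By \eqref{eq:params},
\[
\E[A^2]\le T+\sum_{i\in\mathcal S'}\kappa^24^{-i}A_i^2\le2\kappa^2T.
\]
By (D1) and \eqref{eq:small}, in every round of every phase the mean loss of each arm $k\neq o$ exceeds that of $o$ by at least $\frac1{2\kappa}-\frac2{8\kappa}=\frac1{4\kappa}$. Let $Y_i$ be the expected number of pulls of arms other than $o$ in phase $i$. Then \eqref{eq:avg} gives
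\begin{equation}\label{eq:budget}
\sum_{i\in\mathcal S'}Y_i\le8\kappa^2C\sqrt T .
\end{equation}
In particular, $Y_i\le T_i/4$ for every $i\in\mathcal S'$.

\paragraph{Step 3: every phase needs exploration.} We claim that $Y_i>P/(4\pi_i)$. Suppose this fails for some $i$. By disjointness in (D2), there is a spike $v=v^{i,l}$ such that the arms on which $v$ differs from $z^i$ are pulled at most $1/(4\pi_i)$ times in phase $i$, in expectation. The mark of a round is independent of the arm drawn in it. So the probability that one of these arms is pulled in a marked round of phase $i$ is at most $1/4$.

Define a second game that uses $M_iv$ in the marked rounds of phase $i$, has zero losses after that phase, and is otherwise unchanged. Couple the games by using the same marks, copies of $\zeta$ and randomness of the player. With probability at least $3/4$, the player acts identically in both until phase $i$ ends. Hence, in the second game, it pulls $o$ in phase $i$ at least $T_i-Y_i-T_i/4\ge T_i/2$ times in expectation.

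Let $j$ minimize $v_j$, and consider the regret against $j$ in the second game. Since $v_o=z^i_o$, \eqref{eq:small} gives $v_o-v_j\ge\omega_i/4$. Every marked round of phase $i$ contributes a non-negative amount, and together they contribute at least
\[
\pi_iM_i\cdot\frac{\omega_i}4\cdot\frac{T_i}2=8T_i
\]
in expectation. At most $2T_i$ rounds pass until the end of phase $i$. In each of them, the expected contribution of $\zeta$ and of the decoys is at least $-3$, by \eqref{eq:small}. The expected regret against $j$ is therefore at least $2T_i\ge64\kappa^2CA_i$. But in this game $\E[A^2]\le2\kappa^2T+A_i^2\le3\kappa^2A_i^2$. This contradicts \eqref{eq:avg} and proves the claim.

\paragraph{Step 4: summing over phases.} By \eqref{eq:budget}, the claim and \eqref{eq:params},
\[
8\kappa^2C\sqrt T\ge\sum_{i\in\mathcal S'}\frac P{4\pi_i}\ge\frac{P\sqrt T}{2^{20}\kappa^2CU}\sum_{i\in\mathcal S'}w_i^2\ge\frac{P\sqrt T\,U}{2^{22}\kappa^2C}.
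\]
Thus $U\le2^{25}\kappa^4C^2/P$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Main proof and statement of technical lemmas}
The alarm $(k,u)$ adds height $2u/n$. By Lemma~\ref{lem:alarm},
\[
\E[H]\le\sum_{u\in2^{\mathbb Z}}2u\min\{1,(5e)^3(B/u)^{3/2}\}=O(B).
\]
So \circled1 and \circled2 sum to at most $O(B)$, by Lemma~\ref{lem:ftrl}. Averaging Lemma~\ref{lem:clip} with weights $\p^\dagger$ bounds \circled3 by $53B$. The first claim now follows from \eqref{eq:decomp}. For the second, round the $\delta$ in \eqref{eq:Gamma} up to a power of two and apply \eqref{eq:dyadic}. \hfill$\square$

\medskip
The proofs of Lemmas~\ref{lem:alarm} and~\ref{lem:clip} need two further lemmas. Let $x_t=\min_k|\ell_{t,k}|$, and note that $X_t\ge x_t$ whichever arm is drawn. The first lemma is the only place where the definition of the modulus is used.

\begin{lemma}\label{lem:geom}
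For all $t$, $k$ and $r\ge\delta$, $\ (\ell_{t,k}^-)^2\le W\max\{ra_t^2,\ 8\theta(r)x_t^2/r\}$.
\end{lemma}

Call round $t$ \emph{exceptional} if $x_t^2>\sum_{s<t}x_s^2$. Put $\sigma_t=4\sqrt{Wx_ta_t}$ in exceptional rounds and $\sigma_t=0$ otherwise. The second lemma bounds the probability of a clip.

\begin{lemma}\label{lem:key}
We have $\sum_t\sigma_t\le26B$. Moreover, suppose that $p_{t,k}\le1/n$ and $\ell^-_{t,k}>c_{t,k}$, and let $J=\ell_{t,k}^-/p_{t,k}$. Then $J>G_{t,k}$, and for every $\lambda\ge1$ and every value of $k_t$,
\begin{equation}\label{eq:key}
p_{t,k}\le\frac{\lambda nWa_t^2}{J^2}+\frac{\sigma_t}J+\frac{8\,b_{t,k}\,G_{t,k}^{1/3}}{\lambda^{1/3}J^{4/3}} .
\end{equation}
\end{lemma}

We also use the following property. If $f$ is a non-negative combination of $\sqrt{\,\cdot\,}$ and dilates of $\phi$, such as $\theta$ or $\tau_{t,k}$, then
\begin{equation}\label{eq:slow}
\phi(\lambda)f(r)\le f(\lambda r)\le f(r)/\phi(\lambda)\qquad\text{for all }\lambda,r>0.
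\end{equation}
This holds because the logarithm of each summand is $\frac12$-Lipschitz in $\log r$.

\subsection{Proof of technical lemmas}
\subsubsection{Proof of Lemma~\ref{lem:ftrl}}
Let $D_t=S_{t+1}^2-S_t^2$ and $d_t=\min(\sqrt{D_t},D_t/S_t)$, with $d_t=\sqrt{D_t}$ if $S_t=0$. If $S_{t+1}\ge2S_t$, then $\sqrt{D_t}\le2(S_{t+1}-S_t)$. Otherwise $D_t/S_t\le3(S_{t+1}-S_t)$. Hence
\[
\sum\nolimits_td_t\le3S_{T+1}.
\]
The conditional mean of $(np_{t,k_t})^{-1/2}$ is $\sum_k\sqrt{p_{t,k}/n}\le1$. So $\E[S_{T+1}^2]\le n(W+1)A^2\le2B^2$. It therefore suffices to bound both sums pathwise by $O(S_{T+1}+\sum_td_t+H)$.

\paragraph{Bonuses.} Since $\sum_k\theta(np_{t,k})\le2n$, for $S_t>0$ we have
\begin{equation}\label{eq:bonus}
\langle b_t,\p_t\rangle\le\min(2S_t,\,D_t/S_t)\le2d_t .
\end{equation}
For $S_t=0$ the bonus is zero. This handles \circled2.

\paragraph{The FTRL inequality.} By \eqref{eq:Psi} and $\sum_k\sqrt{np_k}\le n$, we have $0=\Psi_1\le\Psi_2\le\cdots$ on the simplex. Let $F_t=\sum_{s<t}\langle y_s,\cdot\rangle+\Psi_t$. If $S_t=0$, all earlier observations are zero and $F_t=0$. Thus $\p_t$ always minimizes $F_t$ over the truncated simplex, and we define $\p_{T+1}$ in the same way. First-order optimality gives
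\[
F_{t+1}(\p_{t+1})\ge F_t(\p_t)+\mathrm{Br}_t(\p_{t+1},\p_t)+\langle y_t,\p_{t+1}\rangle,
\]
where $\mathrm{Br}_t$ is the Bregman divergence of $\Psi_t$. Summing over $t$ and using $F_{T+1}(\p_{T+1})\le F_{T+1}(\p^\dagger)$ gives the standard bound
\begin{equation}\label{eq:ftrl}
\sum_t\langle y_t,\p_t-\p^\dagger\rangle\le\Psi_{T+1}(\p^\dagger)+\sum_t\big[\langle y_t,\p_t-\p_{t+1}\rangle-\mathrm{Br}_t(\p_{t+1},\p_t)\big].
\end{equation}

\paragraph{The regularizer.} A clip with $p_{t,k}>1/n$ has $X_t>c_{t,k}\ge S_t/n$. Since $D_t\ge nX_t^2$, this implies $X_t\le d_t$. The bumps from such clips therefore have total height at most $9S_{T+1}$. Consequently
\[
\Psi_{T+1}(\p^\dagger)\le132\,(8S_{T+1}+36S_{T+1}+4H).
\]

\paragraph{Stability.} If $S_t=0$, then $y_t\ge0$, and the bracket in \eqref{eq:ftrl} is at most $X_t\le d_t$. Now let $S_t>0$. Fix $k$, drop the indices $t,k$, and let $\psi$ be the $k$th summand of $\Psi_t$. By \eqref{eq:slow} and $2^{-5/2}>1/6$,
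\[
\psi''(z)=132\,\tau(z)/z^2\ge22c/p^2\qquad\text{for }0<z\le2p.
\]
Since $G\le c/p$, we also have $y\ge-22c/p$. So the concave function
\[
z\mapsto y(p-z)-[\psi(z)-\psi(p)-\psi'(p)(z-p)]
\]
is non-increasing for $z\ge2p$. On $(0,2p]$ it is at most $|y||z-p|-11c(z-p)^2/p^2$. Its supremum is therefore at most $\mu(py)$, where $\mu(v)=\min(|v|,v^2/c)$.

Comparing $|v|$ with $|v'|$ shows that $\mu(v+v')\le4\mu(v)+2|v'|$. Apply this to $py=\one(k=k_t)\ell'_{t,k}-21pb$ and sum over $k$. The bracket in \eqref{eq:ftrl} is then at most
\[
4\min(X_t,\,X_t^2/c_{t,k_t})+42\langle b_t,\p_t\rangle .
\]
Finally, $c_{t,k_t}\ge S_t\sqrt{np_{t,k_t}}/n$ gives $X_t^2/c_{t,k_t}\le D_t/S_t$. With \eqref{eq:bonus}, the bracket is at most $88d_t$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:alarm}}
Write $N_t=N_{t,k}(u)$ and $Q_t=Q_{t,k}(u)$. After the alarm $(k,u)$, every $p\le1/n$ satisfies $\tau_{t,k}(p)/p\ge2u/\sqrt{np}\ge2u$. So $N_t$ never increases again, and the alarm is not repeated. In particular, no counted clip before the last one raised the alarm. As $Q_t$ is non-decreasing, this gives $N_T\le4+Q_T$.

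Let $\xi=\frac15\sqrt{u/B}$. The claimed probability bound equals $(e/\xi)^3$, so we may assume $\xi\ge e$. Let $\nu_t$ be the probability, given the past, that the counter increases in round $t$. If $\nu_t>0$, then $\nu_t=p_{t,k}$ and Lemma~\ref{lem:key} applies with $u\le J<2u$. In that case $G_{t,k}<2u$, so round $t$ is included in $Q_t$. Summing \eqref{eq:key} with $\lambda=(8\xi)^3$ gives, on every path,
\[
\xi\sum_{s\le t}\nu_s\le\frac{512\,\xi^4B^2}{u^2}+\frac{26\,\xi B}u+Q_t=\frac{512}{625}+\frac{26}{25\xi}+Q_t\le2+Q_t.
\]
The process $Z_t=\xi^{N_t}\exp(-\xi\sum_{s\le t}\nu_s)$ is a non-negative supermartingale with $Z_0=1$, because $1+(\xi-1)\nu_t\le e^{\xi\nu_t}$. If the alarm is raised in round $t$, then
\[
Z_t\ge\xi^{3+Q_t}e^{-2-Q_t}\ge\xi^3e^{-2}.
\]
By Ville's maximal inequality, this has probability at most $e^2/\xi^3$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:clip}}
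Fix $k$, and let $g_t=\ell_{t,k}^-\one(\ell_{t,k}^->c_{t,k})$ and $J_t=g_t/p_{t,k}$. Both are determined before round $t$, and $\ell'_{t,k}-\ell_{t,k}\le g_t$. For any set of rounds whose membership is determined by the past,
\begin{equation}\label{eq:iw}
\E\sum g_t=\E\sum\one(k_t=k)J_t,
\end{equation}
where both sums run over that set. We split the rounds with $g_t>0$ into three groups.

\emph{Rounds with $p_{t,k}>1/n$.} Fix $i\ge1$, and consider the rounds with $2^{i-1}<np_{t,k}\le2^i$. A clip of size $X$ in such a round raises the threshold in all later ones to at least $3X/\sqrt2>2X$. The sizes of these clips therefore sum to at most twice the largest. The square of the largest is at most the sum of $\one(k_t=k)a_t^2$ over these rounds, which has mean at most $2^iA^2/n$. By \eqref{eq:iw}, these rounds contribute at most
\[
n2^{1-i}\cdot2\sqrt{2^i/n}\,A=4\cdot2^{-i/2}\sqrt nA.
\]
The sum over $i\ge1$ is at most $10B$.

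\emph{Rounds with $p_{t,k}\le1/n$ and $J_t\ge B$.} Multiply \eqref{eq:key} by $J_t$ and take $\lambda=1$. This gives $g_t\le nWa_t^2/B+\sigma_t+8b_{t,k}$. These rounds contribute at most $27B+8\,\E\sum_tb_{t,k}$.

\emph{Rounds with $p_{t,k}\le1/n$ and $J_t<B$.} By \eqref{eq:iw} and Lemma~\ref{lem:alarm}, these rounds contribute at most
\[
\E\sum_{u<B}2u\,N_{T,k}(u)\le16B+\E\sum_t2b_{t,k}\sum_{u>G_{t,k}/2}\Big(\frac{G_{t,k}}u\Big)^{1/3}\le16B+13\,\E\sum_tb_{t,k}.
\]
Here $u$ runs over $2^{\mathbb Z}$, and we used $2\cdot2^{1/3}/(1-2^{-1/3})<13$. Adding the three bounds proves the lemma. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:geom}}
Write $g=\ell_{t,k}^-$, $a=a_t$ and $x=x_t$, and assume $g>0$. Then $\omega\not\equiv0$. For each $i\le m$, the vector $\ell_t/\max(a,2^ix)$ is feasible in \eqref{eq:omega} with $\epsilon=2^{-i}$. Hence
\[
g^2\le\omega_i^2\max(a^2,4^ix^2)=W\max(r_ia^2,\ \theta_ix^2/r_i).
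\]
If $r\ge r_0$, the case $i=0$ gives $g^2\le\omega_0^2a^2\le Wra^2$, since $x\le a$. Otherwise, note that $r_m=\delta w_m/W\le r$. So there is an $i\in[m]$ with $r_i\le r<r_{i-1}\le4r_i$. For this $i$ we have $\theta(r)\ge\theta_i/2$, and therefore $\theta_i/r_i\le8\theta(r)/r$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:key}}
The partial sums of $x_s^2$ at least double in each exceptional round, and they never exceed $A^2$. So an exceptional round that is followed by $j$ further ones has $x_t^2\le2^{-j}A^2$. Hence
\[
\sum\nolimits_t\sigma_t\le4\sqrt WA\sum\nolimits_{j\ge0}2^{-j/4}\le26B.
\]

Now drop the indices $t,k$, and write $g=\ell^-_{t,k}=pJ$ and $r=np\in[\delta,1]$. We have $J>c/p\ge G$. If $g^2\le\lambda Wra^2$, then $p$ is at most the first term of \eqref{eq:key}. So assume $g^2>\lambda Wra^2$. Lemma~\ref{lem:geom} at $\lambda r$, together with \eqref{eq:slow}, then gives
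\begin{equation}\label{eq:visible}
g^2\le8\lambda^{-1/2}\,W\theta(r)x^2/r .
\end{equation}
In particular, $x>0$.

Suppose that the round is exceptional. Apply Lemma~\ref{lem:geom} at $r'=\max(r,x/a)\le1$, where $\theta(r')\le2$. This gives $g^2\le W\max(ra^2,16xa)$. By our assumption on $g$, it follows that $g\le\sigma$. So $p$ is at most the second term of \eqref{eq:key}.

Suppose that the round is not exceptional. Then $S^2\ge nW\sum_{s<t}x_s^2\ge nWx^2>0$. Put $\tilde b=Wx^2/(Sp)$. Since $X_t\ge x$, we have $b\ge\min(G,\tilde b)$, and \eqref{eq:visible} reads
\[
pJ^2\le8\lambda^{-1/2}\,\tilde b\,G.
\]
If $\tilde b\le G$, then $p\le8\lambda^{-1/2}bG/J^2$. This is at most the third term of \eqref{eq:key}, because $G<J$ and $\lambda\ge1$. If $\tilde b>G$, then $b=G$ and
\[
\tilde b\le S/r=G/\theta(r)\le G/\sqrt p.
\]
Therefore $p^{3/2}\le8\lambda^{-1/2}(G/J)^2$, that is, $p\le4\lambda^{-1/3}(G/J)^{4/3}$. This is again at most the third term. \hfill$\square$

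\end{document}
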